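# Bounding the Value of Reward Information in Experimental Design for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who fixes one exploration policy in advance cannot react to rewards, including those of a pilot study. Such reward-free designs are near-optimal on the hardest linear contextual bandits, but this says little about what they lose on a particular problem. We determine the largest possible loss. We assume a known context distribution, finite context and action sets, Gaussian noise, bounded mean rewards, and a symmetric convex parameter set. For every such problem in dimension $d$, one reward-free policy with $O(\sqrt d\,n)$ samples comes within a factor 40 of the worst-case expected suboptimality of the best adaptive experiment with $n$ samples, pilot included. With $K$ actions per context, the largest such sample ratio is $\Theta(\min\{K,\sqrt d,n\})$. Under misspecification, allowing an additive error of the order of the misspecification, the ratio becomes $\min\{K,d,n\}$ up to a factor $O(\log d)$. For an arbitrary symmetric convex reward class, $O(n^2)$ reward-free samples suffice, and this is tight. The design is obtained by running the adaptive algorithm on pure noise. The guarantees are statistical, and we do not claim efficient computation.

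**Keywords:** linear contextual bandits, optimal experimental design, pure exploration, adaptivity, misspecification

## 1 Introduction

Studies in education, health and public policy often commit to an assignment rule before any outcome is observed. Outcomes arrive late, and a rule that changes during the study is hard to implement and audit. Before accepting this restriction, an experimenter would like to know how many participants it can cost.

Zanette et al. [16] showed that one policy, planned from contexts alone, attains the minimax sample complexity of linear contextual bandits up to logarithms; see also [13]. Jörke, Mu, Lee and Brunskill [7] used this planner as a yardstick. Their *equivalent index* expresses the worth of a pilot dataset as a number of optimally planned samples. They left two directions open: using the pilot's rewards in planning, and handling misspecified rewards. The optimality of the planner does not settle either, because it refers to the hardest context distribution. On a given distribution, an experiment that uses rewards might do much better than every reward-free design.

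Recent work shows that this happens. For a single context and an unrestricted parameter, Maiti, Xu and Jamieson [11] characterized non-adaptive sample complexity by a Gaussian width. They also found an action set, a union of balls, on which adaptivity saves a factor of about $\sqrt d$. Chandak et al. [2] extended the non-adaptive characterization to offline data. The only general limits on the saving that we know of are the elementary factors $K$, from uniform randomization, and $d$, from domination by a D-optimal design. For non-convex reward classes the saving can be exponential [5, 12]. Under misspecification, standard designs amplify the model error by $\sqrt d$. This is essentially unavoidable on the hardest instances [4, 10], but need not be on a given one.

In this work, we compare the best reward-free design with the best adaptive algorithm *on the same problem*. Under the assumptions of Section 2, and allowing a constant factor in suboptimality, the largest possible ratio of their sample sizes is as follows. Here $n$ is the adaptive algorithm's total sample size.

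| Symmetric convex reward class | Upper bound, every instance | Lower bound, some instance |
|---|---|---|
| Linear | $O(\min\{K,\sqrt d,n\})$ | $\Omega(\min\{K,\sqrt d,n\})$ |
| Misspecified at level $\bar\zeta$, additive error $O(\bar\zeta)$ allowed | $O(\min\{K,d,n\})$ | $\Omega(\min\{K,d/\log d,n\})$ |
| Arbitrary | $O(\min\{K,n\})$ | $\Omega(\min\{K,n\})$ |

We also treat a non-adaptive pilot that is given to both experimenters. For linear rewards, using reward information improves the suboptimality at a fixed follow-up size by at most a factor $O(d^{1/4})$. It can nevertheless reduce the required follow-up size by a factor $\Omega(\min\{K,d/\log d\})$.

The main idea is to use the *estimation error of the reward-free experiment* as a prior against the adaptive algorithm. This error is sub-Gaussian whatever the reward class, so its posterior mean can move only if much information is acquired. In a linear model, information can in turn be acquired only by moving the posterior mean. Together these two facts give the factor $\sqrt d$.

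Several ingredients have earlier sources. Feeding zero observations to an adaptive method is Bakhvalov's argument for deterministic, noiseless recovery on symmetric convex classes [1]. Its conclusion fails for randomized methods [6, 9]. Lemma 1 is a modulus-of-continuity bound in the style of [3], and Lemma 2 uses mutual information as in [14]. Our hard instances adapt the mixed-norm examples of Heinrich [6] and the screen-then-learn strategy of [11]. The misspecified instance also uses the nearly orthogonal features of [4, 10].

## 2 Setting

Contexts are drawn independently from a distribution $\mu$ with full support on a finite set $\mathcal S$. Context $s$ offers a set $\mathcal A_s$ of at most $K$ actions. Playing $a$ returns $r=f(s,a)+\eta$, where $f$ is unknown and $\eta\sim N(0,1)$ is independent noise. For a possibly randomized policy $\pi$, let $\mathbb E_\pi$ denote expectation over $s\sim\mu$ and $a\sim\pi(s)$. Define

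$$V_f(\pi)=\mathbb E_\pi f,\qquad \mathrm{Sub}_f(\pi)=\max_{\pi'}V_f(\pi')-V_f(\pi).$$

**Reward Classes:** A class $\mathcal F$ of reward functions is *admissible* if it is compact, convex and symmetric ($\mathcal F=-\mathcal F$), and its members take values in $[-1,1]$. Our main examples are built from features $\phi(s,a)\in\mathbb R^d$, a compact symmetric convex set $\Theta\subset\mathbb R^d$, and misspecification levels $\zeta(s)\ge0$:

$$\mathcal F_\zeta=\bigl\{f:\ |f|\le1,\ \text{and for some }\theta\in\Theta,\ |f(s,a)-\phi(s,a)^\top\theta|\le\zeta(s)\ \text{for all }(s,a)\bigr\}.$$

We write $\bar\zeta=\mathbb E_{s\sim\mu}\zeta(s)$, and call the class *linear* if $\zeta\equiv0$. The set $\Theta$ may be the ball of any norm, such as the Euclidean, $\ell_1$ or nuclear norm.

**Initial Data:** A pilot consists of $n_0\ge0$ samples from a fixed policy $\pi_{\rm init}$. It is followed by $n\ge1$ further samples.

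- An *adaptive* algorithm chooses the policy $\pi_t$ for each follow-up round using all earlier data, including the pilot's rewards.
- A *reward-free* design uses a single policy $\pi^e$, chosen before seeing any data.

Both may use all the data to select a final policy $\widehat\pi$. Let $R_{\rm ad}(n_0,n)$ and $R_{\rm rf}(n_0,n)$ be the infima of $\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Sub}_f(\widehat\pi)$ over the two kinds of procedure. An adaptively collected pilot is covered by setting $n_0=0$ and counting it among the $n$ adaptive samples.

**Assumptions:** Throughout, $\mathcal F$ is admissible, and both procedures know $\mathcal F$, $\mu$ and $\pi_{\rm init}$. Knowledge of $\mu$ idealizes the large supply of offline contexts in [7, 16]. None of our upper bounds depends on $|\mathcal S|$.

## 3 Algorithm

This section converts an arbitrary adaptive algorithm $\mathsf A$ into a reward-free design.

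### 3.1 Dry-Run Planner

Write $\Sigma_\pi=\mathbb E_\pi[\phi\phi^\top]$. By passing to the span of the features, we may assume that they span $\mathbb R^d$.

> **Algorithm 1** Dry-Run Planner
>
> **input:** adaptive algorithm $\mathsf A$, distribution $\mu$, pilot policy $\pi_{\rm init}$, sizes $n_0,n$
>
> 1. Define the *dry run* as a run of $\mathsf A$, pilot included, in which every reward is an independent $N(0,1)$ variable.
> 2. Let $\pi_0(a\mid s)=\frac1n\sum_{t=1}^n\mathbb E[\pi_t(a\mid s)]$, with the expectation taken over the dry run.
> 3. Let $\pi_D$ maximize $\log\det\Sigma_\pi$. If no features are given, let $\pi_D=\pi_0$.
>
> **output:** $\pi^e=\frac12\pi_0+\frac12\pi_D$

As in the Kiefer–Wolfowitz theorem [8], first-order optimality gives $\mathrm{tr}(\Sigma_{\pi_D}^{-1}\Sigma_\pi)\le d$ for every $\pi$. Equivalently,

$$\mathbb E_{s\sim\mu}\max_{a\in\mathcal A_s}\|\phi(s,a)\|^2_{\Sigma_{\pi_D}^{-1}}\le d. \tag{1}$$

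### 3.2 Sampling and Exploitation

For an integer $\kappa\ge1$, collect a dataset $\mathcal D$ of $\kappa n_0$ samples from $\pi_{\rm init}$ and $\kappa n$ samples from $\pi^e$. Given a prior on $\mathcal F$, output the greedy policy for the posterior mean $\bar f=\mathbb E[f\mid\mathcal D]$.

We will bound the Bayes risk of this rule uniformly over priors. This yields a single rule with the same bound for every $f\in\mathcal F$. Indeed, the randomized maps from datasets to the finite set of deterministic policies form a convex, weak\*-compact set. The risk at each $f$ is affine and weak\*-continuous on this set. By the minimax theorem [15], the minimax risk of the design is therefore the supremum of its Bayes risks over finitely supported priors.

## 4 Main Results

The first theorem holds for every context distribution, feature map and symmetric convex parameter set allowed in Section 2.

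**Theorem 1.** *If $\mathcal F$ is linear in dimension $d$, then for every integer $\kappa\ge1$,*

$$R_{\rm rf}(\kappa n_0,\kappa n)\le 40\max\Bigl\{1,\ \bigl(36\sqrt d/\kappa\bigr)^{1/2}\Bigr\}\,R_{\rm ad}(n_0,n).$$

Taking $\kappa=\lceil36\sqrt d\rceil$ replaces adaptivity by $O(\sqrt d)$ times as many samples. Taking $\kappa=1$ keeps the same pilot and follow-up size. In that case, planning without rewards loses at most a factor $240\,d^{1/4}$ in suboptimality.

The same planner works beyond linear rewards.

**Theorem 2.** *Let $\kappa\ge1$ be an integer.*

*(a) For every admissible class,*

$$R_{\rm rf}(\kappa n_0,\kappa n)\le 40\max\Bigl\{1,\ \bigl(36(n_0+n)/\kappa\bigr)^{1/4}\Bigr\}\,R_{\rm ad}(n_0,n).$$

*In particular, $R_{\rm rf}(0,36n^2)\le40R_{\rm ad}(0,n)$.*

*(b) For the misspecified class $\mathcal F_\zeta$ in dimension $d$,*

$$R_{\rm rf}(\kappa n_0,\kappa n)\le 16\bigl(1+14\sqrt{d/\kappa}\bigr)R_{\rm ad}(n_0,n)+12\bar\zeta.$$

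In part (b), no power of $d$ multiplies $\bar\zeta$. If an adaptive algorithm attains error $O(\bar\zeta)$ on a given problem, then so does a reward-free design with $d$ times as many samples.

For few actions we record the standard rejection-sampling bound.

**Proposition 3.** *For every admissible class, $R_{\rm rf}(n_0,N)\le2R_{\rm ad}(n_0,n)$ whenever $N\ge8K(n+\log(1+n_0))$.*

The next theorem gives the lower bounds.

**Theorem 4.** *For every $L\ge1$ there are $c,C>0$ such that the following hold for all $K\ge2$ and $d\ge C$. Each instance has dimension $d$, at most $K$ actions per context, and $\|\phi\|_2\le1$.*

*(a) For every $n\ge C$, some linear instance satisfies $R_{\rm rf}(0,N)>L\,R_{\rm ad}(0,n)$ for all $N\le c\min\{K,\sqrt d,n\}\,n$.*

*(b) For every $n\ge C$, some misspecified instance satisfies $R_{\rm rf}(0,N)>L\,(R_{\rm ad}(0,n)+\bar\zeta)$ for all $N\le c\min\{K,d/\log d,n\}\,n$.*

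*(c) For some $n_0$ and $n$, some linear instance with a uniformly randomized pilot satisfies $R_{\rm rf}(n_0,N)>L\,R_{\rm ad}(n_0,n)$ for all $N\le c\min\{K,d/\log d\}\,n$. The adaptive procedure uses one follow-up policy, chosen from the pilot's rewards.*

To summarize these results, define a minimax analogue of the equivalent index of [7]:

$$\widetilde n=\min\bigl\{N:\ R_{\rm rf}(0,N)\le L\,(R_{\rm ad}(0,n)+\bar\zeta)\bigr\}.$$

We take $\bar\zeta=0$ for linear classes and for arbitrary admissible classes.

**Corollary 5.** *Fix $L\ge40$. For $K\ge2$ and $d,n$ larger than a constant, the supremum of $\widetilde n/n$ over instances obeys the bounds in the table of Section 1, with constants depending only on $L$.*

*Proof.* For the upper bounds, use Proposition 3 and take $\kappa=\lceil36\sqrt d\rceil$, $36n$ and $88d$ in Theorems 1, 2(a) and 2(b), respectively. The lower bounds are Theorem 4(a) and (b). For the last row, take $d\ge n^2$ in (a). ∎

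Theorem 4(c) shows why the pilot must be counted in the $\sqrt d$ comparison. A pilot can reveal which treatments matter while revealing little about whom to give them to.

## 5 Proofs of the Upper Bounds

Fix an adaptive algorithm $\mathsf A$ with $\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Sub}_f(\widehat\pi)\le\epsilon$, and let $\pi^e$ be the output of Algorithm 1. It suffices to prove each bound with $\epsilon$ in place of $R_{\rm ad}(n_0,n)$. Define

$$\langle f,g\rangle=n_0\,\mathbb E_{\pi_{\rm init}}[fg]+n\,\mathbb E_{\pi^e}[fg],\qquad \|f\|_e=\langle f,f\rangle^{1/2},\qquad \|f\|_V=\max_{\pi,\pi'}\bigl(V_f(\pi)-V_f(\pi')\bigr).$$

Both $\|\cdot\|_e$ and $\|\cdot\|_V$ are seminorms. For every $\pi$ we have $\mathrm{Sub}_f(\pi)+\mathrm{Sub}_{-f}(\pi)=\|f\|_V$. If $\pi$ is greedy for $\bar f$, then $\mathrm{Sub}_f(\pi)\le\|f-\bar f\|_V$.

### 5.1 Three Lemmas

The dry run must detect every reward function that matters for decisions.

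**Lemma 1.** *Every $f\in\mathcal F$ satisfies $\|f\|_V\le4\epsilon\max\{1,3\|f\|_e\}$.*

*Proof.* Let $P_f$ be the law of the transcript of $\mathsf A$, pilot included. The chain rule and $\pi_0\le2\pi^e$ give

$$\mathrm{KL}(P_0\,\|\,P_{\pm f})=\tfrac12\bigl(n_0\mathbb E_{\pi_{\rm init}}f^2+n\mathbb E_{\pi_0}f^2\bigr)\le\|f\|_e^2.$$

Suppose that $\|f\|_e\le1/3$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_f,P_{-f})\le\sqrt2\|f\|_e\le1/2$. Hence

$$2\epsilon\ge\mathbb E_f\mathrm{Sub}_f(\widehat\pi)+\mathbb E_{-f}\mathrm{Sub}_{-f}(\widehat\pi)\ge\bigl(1-\mathrm{TV}(P_f,P_{-f})\bigr)\|f\|_V\ge\tfrac12\|f\|_V.$$

If $\|f\|_e>1/3$, apply this to $f/(3\|f\|_e)\in\mathcal F$. ∎

Now draw $f$ from any prior on $\mathcal F$, and collect $\mathcal D$ as in Section 3.2. With an independent uniform sign $\sigma$, define the *residual*

$$u=\sigma(f-\bar f)/2.$$

By convexity and symmetry, $u\in\mathcal F$. Its law is symmetric, and the Bayes risk of the design is at most $2\,\mathbb E\|u\|_V$. We use only the marginal law of $u$, averaged over $\mathcal D$. This law has good tails even when individual posteriors do not.

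**Lemma 2.** *Let $U$ be any random variable jointly distributed with $u$, and let $b=\mathbb E[u\mid U]$. Then*

$$\kappa\,\mathbb E\|b\|_e^2\le12\,I(u;U).$$

*Proof.* Fix a function $w$ with values in $[-1,1]$, and put

$$Z=\sum_{(s,a,r)\in\mathcal D}w(s,a)\,r-\kappa\langle w,f\rangle.$$

Condition on $f$ and consider one sample from a policy $\pi$. We have $|wf+w^2/2|\le\frac32|w|$, and $e^z\le1+z+z^2$ for $z\le3/2$. Therefore

$$\mathbb E\,e^{wr}=\mathbb E_\pi e^{wf+w^2/2}\le\exp\bigl(\mathbb E_\pi[wf]+3\,\mathbb E_\pi[w^2]\bigr).$$

The same holds for $-w$. Multiplying over the independent samples and averaging over $f$ gives $\mathbb E e^{\pm Z}\le\exp(3\kappa\|w\|_e^2)$.

The sum in $Z$ is a function of $\mathcal D$, so $\kappa\langle w,f-\bar f\rangle=\mathbb E[Z\mid\mathcal D]-Z$. Convexity of the exponential and Jensen's inequality now give

$$\mathbb E\,e^{\kappa\langle w,u\rangle}\le\tfrac12\mathbb Ee^{Z}+\tfrac12\mathbb Ee^{-Z}\le\exp(3\kappa\|w\|_e^2).$$

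For each value of $U$, apply the Donsker–Varadhan inequality with $w=b/6$:

$$\mathrm{KL}(P_{u\mid U}\,\|\,P_u)\ge\kappa\langle w,b\rangle-3\kappa\|w\|_e^2=\kappa\|b\|_e^2/12.$$

Averaging over $U$ proves the claim. ∎

For linear classes there is an inequality in the opposite direction.

**Lemma 3.** *Draw $g$ from any prior on $\mathcal F$, and run $\mathsf A$, with a fresh pilot, on the reward function $g$. Let $H$ be the transcript, including the algorithm's randomness. Then $I(g;H)\le\frac12(n_0+n)\,\mathbb E\|g\|_\infty^2$. If $\mathcal F$ is linear, then also*

$$I(g;H)\le\tfrac54\sqrt d\,\Bigl(\mathbb E\bigl\|\mathbb E[g\mid H]-\mathbb Eg\bigr\|_e^2\Bigr)^{1/2}.$$

*Proof.* Index all rounds, pilot included, by $t=1,\dots,T$, where $T=n_0+n$. Let $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ condition on the algorithm's randomness, the earlier rounds and $(s_t,a_t)$. Given the past, only the reward $r_t$ carries new information about $g$. The chain rule and the Gaussian maximum-entropy bound give

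$$I(g;H)\le\tfrac12\sum_t\mathbb E\log\bigl(1+\mathrm{Var}_t\,g(s_t,a_t)\bigr)\le\tfrac12\sum_t\mathbb E\,\mathrm{Var}_t\,g(s_t,a_t). \tag{2}$$

This proves the first claim.

In the linear case, write $g=\phi^\top\theta$ and $\phi_t=\phi(s_t,a_t)$. Let $\Lambda=n_0\Sigma_{\pi_{\rm init}}+n\Sigma_{\pi^e}$, so that $\|g\|_e=\|\theta\|_\Lambda$. Let $m_t$ be the posterior mean of $\theta$ after round $t$, and set

$$h_t=\mathrm{Cov}_t(\theta,r_t)=\mathbb E_t\bigl[(m_t-m_{t-1})(r_t-\mathbb E_tr_t)\bigr].$$

Then $\mathrm{Var}_t\,g(s_t,a_t)=\phi_t^\top h_t\le\|\phi_t\|_{\Lambda^{-1}}\|h_t\|_\Lambda$. Since $\mathrm{Var}_t(r_t)\le2$, Cauchy–Schwarz gives $\|h_t\|_\Lambda^2\le2\,\mathbb E_t\|m_t-m_{t-1}\|_\Lambda^2$. Martingale increments are orthogonal, so

$$\sum_t\mathbb E\|h_t\|_\Lambda^2\le2\,\mathbb E\|m_T-m_0\|_\Lambda^2.$$

The pilot contributes $\mathrm{tr}(\Lambda^{-1}n_0\Sigma_{\pi_{\rm init}})\le d$ to $\sum_t\mathbb E\|\phi_t\|^2_{\Lambda^{-1}}$. The follow-up contributes at most $2d$, by (1) and $\Lambda\succeq\frac n2\Sigma_{\pi_D}$. Applying Cauchy–Schwarz to (2) yields

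$$I(g;H)\le\tfrac12\sqrt{3d}\,\bigl(2\,\mathbb E\|m_T-m_0\|_\Lambda^2\bigr)^{1/2}.$$

Finally, $\sqrt6/2\le5/4$. ∎

### 5.2 Proof of Theorems 1 and 2(a)

Fix $\alpha\in(0,1]$. As a thought experiment, draw $u$ from its marginal law and run $\mathsf A$, with a fresh pilot, on the reward function $\alpha u\in\mathcal F$. The algorithm does not see $\mathcal D$. Let $H$ be its transcript and $\widehat\pi$ its output, and put

$$b=\mathbb E[u\mid H],\qquad\Delta=(\mathbb E\|b\|_e^2)^{1/2}.$$

Because $u$ is symmetric, $\mathbb E\max_\pi V_u(\pi)=\frac12\mathbb E\|u\|_V$. The guarantee of $\mathsf A$ therefore gives

$$\tfrac\alpha2\,\mathbb E\|u\|_V-\epsilon\le\mathbb E\,V_{\alpha u}(\widehat\pi)=\mathbb E\,V_{\alpha b}(\widehat\pi).$$

For any fixed policy $\pi'$ we have $\mathbb EV_{\alpha b}(\pi')=0$, since $\mathbb Eb=0$. So the right side is at most $\mathbb E\|\alpha b\|_V$. Since $\alpha b\in\mathcal F$, Lemma 1 bounds this by $4\epsilon(1+3\alpha\Delta)$. Rearranging,

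$$\text{Bayes risk}\le2\,\mathbb E\|u\|_V\le\epsilon\,(20/\alpha+48\Delta). \tag{3}$$

It remains to bound $\Delta$. We combine Lemma 2 for $U=H$ with Lemma 3 for $g=\alpha u$.

- For a linear class, $\kappa\Delta^2\le12\,I(u;H)\le15\sqrt d\,\alpha\Delta$. Hence $\Delta\le15\alpha\sqrt d/\kappa$. Set $x=(36\sqrt d/\kappa)^{1/2}$.
- For any admissible class, $\kappa\Delta^2\le6(n_0+n)\alpha^2$. Set $x=(36(n_0+n)/\kappa)^{1/4}$.

In both cases $48\Delta\le20\alpha x^2$, so (3) is at most $20\epsilon(1/\alpha+\alpha x^2)$. The choice $\alpha=\min\{1,1/x\}$ gives the bound $40\epsilon\max\{1,x\}$.

This holds for every prior, and $\pi^e$ does not depend on the prior. The minimax argument of Section 3.2 completes the proof. ∎

### 5.3 Proof of Theorem 2(b)

For an ordered pair $j=(\pi,\pi')$ of deterministic policies, define

$$D_j(f)=V_f(\pi)-V_f(\pi'),\qquad z_j=\mathbb E_\pi\phi-\mathbb E_{\pi'}\phi.$$

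The convex hull of the $z_j$ is the unit ball of a norm on their span. Choose a maximal set $J$ of pairs whose vectors are more than $1/2$ apart in this norm. Comparing volumes gives $|J|\le5^d$. By maximality, $\max_{j\in J}z_j^\top\theta\ge\frac12\|\phi^\top\theta\|_V$ for every $\theta$.

Misspecification changes each $D_j$ by at most $2\bar\zeta$. The residual $u\in\mathcal F_\zeta$ therefore satisfies

$$\|u\|_V\le2\max_{j\in J}D_j(u)+6\bar\zeta.$$

Let $U\in J$ be the first maximizer, and let $b=\mathbb E[u\mid U]\in\mathcal F_\zeta$. Then $I(u;U)\le d\log5$. By Lemmas 1 and 2,

$$\mathbb ED_U(u)=\mathbb ED_U(b)\le\mathbb E\|b\|_V\le4\epsilon\Bigl(1+3\sqrt{12d\log5/\kappa}\Bigr)\le4\epsilon\bigl(1+14\sqrt{d/\kappa}\bigr).$$

Thus every Bayes risk is at most $16\epsilon(1+14\sqrt{d/\kappa})+12\bar\zeta$, and Section 3.2 applies. ∎

### 5.4 Proof of Proposition 3

Collect $N$ samples with uniformly random actions. Afterwards, give the pilot to $\mathsf A$ and replay the samples. At a sample $(s,a,r)$, draw the action that $\mathsf A$ would take in context $s$. If it equals $a$, accept the sample with probability $|\mathcal A_s|/K$. Discard every sample that is not accepted.

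The acceptance probability is $1/K$ whatever the context and the drawn action. So the accepted samples reproduce a run of $\mathsf A$. By the Chernoff bound, fewer than $n$ samples are accepted with probability at most $e^{-3n}(1+n_0)^{-3}$.

On that event, output any policy. Its suboptimality is at most $12\epsilon\sqrt{n_0+n}$ by Lemma 1. Since $n_0+n\le n(1+n_0)$, the event adds at most $12\epsilon\sqrt n\,e^{-3n}<\epsilon$ to the risk. ∎

## 6 Hard Instances

This section proves Theorem 4. Put $\gamma=(50L)^{-2}$. The constants below may depend on $\gamma$.

There are $M$ *active* contexts, each with probability $p/M$ and the same $k\ge2$ actions. Any remaining probability goes to an idle context with one action, zero features and zero reward. Let $\mathrm{avg}_s$ denote the average over active contexts, and define

$$\mathcal B=\Bigl\{g:\ \sum_{a=1}^k\max_s|g(s,a)|\le\tfrac12\Bigr\}.$$

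In this class few treatments can have large effects, but those effects may vary arbitrarily across contexts.

**Lemma 4.** *If $\mathcal F\supseteq\mathcal B$ and $p(n_0+N)\le kM$, then $R_{\rm rf}(n_0,N)\ge p/8$.*

*Proof.* Fix a reward-free design. Some action $a^*$ has expected counts $t_s$ in the active contexts with $\sum_st_s\le M$. Let the values $f(s,a^*)$ be independent and uniform on $\{\pm1/2\}$, and set all other rewards to zero.

Changing the sign at $s$ changes the law of the data by $t_s/2$ in KL divergence, hence by at most $\sqrt{t_s}/2$ in total variation. So the decision whether to play $a^*$ at $s$ is wrong with probability at least $\frac12(1-\sqrt{t_s}/2)$. By Jensen's inequality, these probabilities average to at least $1/4$. Each wrong decision costs $p/(2M)$. ∎

For the adaptive upper bounds, suppose that $|f|\le1$ and $\|f-g\|_\infty\le\gamma/4$ for some $g\in\mathcal B$. Let $q_a=\mathrm{avg}_sf(s,a)^2$. Call $a$ *heavy* if $q_a\ge\gamma^2$ and *light* if $q_a\le\gamma^2/4$. An action that is not light has $\max_s|g(s,a)|>\gamma/4$, so there are at most $2/\gamma$ such actions.

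**Lemma 5.** *Let $\mathcal K$ be a set of at most $16/\gamma$ actions that contains every heavy action. Then $n_1=\lceil512M/\gamma^3\rceil$ active rounds, with actions uniform on $\mathcal K$, yield expected suboptimality at most $4p\sqrt\gamma$.*

*Proof.* If $\mathcal K$ is empty, add any action to it. Set $\widehat f(s,a)=0$ for $a\notin\mathcal K$. For $a\in\mathcal K$, set

$$\widehat f(s,a)=\frac{M|\mathcal K|}{n_1}\sum_t\mathbf 1\{(s_t,a_t)=(s,a)\}\,r_t.$$

This estimate is unbiased, with variance at most $2M|\mathcal K|/n_1$. Hence, for each $s$,

$$\mathbb E\max_{a\in\mathcal K}|\widehat f(s,a)-f(s,a)|\le\sqrt{2M|\mathcal K|^2/n_1}\le\sqrt\gamma.$$

For $a\notin\mathcal K$ we have $\mathrm{avg}_s|g(s,a)|\le\frac54\gamma$, so $\mathrm{avg}_sg(s,a)^2\le\frac54\gamma\max_s|g(s,a)|$. Summing over these actions gives

$$\mathrm{avg}_s\max_{a\notin\mathcal K}|f(s,a)|\le\sqrt{5\gamma/8}+\gamma/4\le\sqrt\gamma.$$

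The greedy policy for $\widehat f$ has suboptimality at most $2p\,\mathrm{avg}_s\max_a|\widehat f(s,a)-f(s,a)|$, which proves the claim. ∎

The heavy actions can be found without learning their effects in individual contexts.

**Lemma 6.** *An adaptive procedure with $O(k)$ active rounds finds a set $\mathcal K$ as in Lemma 5 with probability at least $1-\gamma$.*

*Proof.* When $a$ is played in a random active context, $r^2-1$ has mean $q_a$ and second moment at most 7.

Let $k_j=k4^{-j}$, and let $Q$ be a large integer. Start with all actions, and run stages $j=0,1,\dots$ while $k_j\ge16/\gamma$. Stage $j$ begins with at most $k_j$ surviving actions. Play each in $Q2^j$ active rounds, and keep it if its average of $r^2-1$ is at least $\gamma^2/2$. Abort if more than $k_{j+1}$ actions are kept.

By Chebyshev's inequality, a given heavy action is dropped, or a given light action is kept, with probability at most $\delta_j=112/(\gamma^4Q2^j)$. So some heavy action is dropped with probability at most $2\delta_j/\gamma$. By Markov's inequality, more than $k_j/8$ light actions are kept with probability at most $8\delta_j$. Otherwise at most $k_j/8+2/\gamma\le k_{j+1}$ actions survive.

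For large $Q$, the total failure probability $(8+2/\gamma)\sum_j\delta_j$ is at most $\gamma$. The stages use at most $\sum_jk_jQ2^j\le2Qk$ active rounds. ∎

**Proof of Theorem 4(a) and (b).** Take $M=k$. Lemmas 5 and 6 together use at most $C_1k$ active rounds, for a large constant $C_1$. Assume $k\le n/(2C_1)$ and set $p=2C_1k/n$.

Among $n$ rounds, fewer than $C_1k$ are active with probability at most $e^{-C_1k/4}\le\gamma$. Every policy has suboptimality at most $2p$. So for any admissible class that contains $\mathcal B$ and lies within uniform distance $\gamma/4$ of it,

$$R_{\rm ad}(0,n)\le4p\sqrt\gamma+4p\gamma\le5p\sqrt\gamma,\qquad R_{\rm rf}(0,N)\ge p/8\quad\text{for }N\le\frac{kn}{2C_1}. \tag{4}$$

The second bound is Lemma 4. Our choice of $\gamma$ ensures that $6Lp\sqrt\gamma<p/8$.

For (a), use one-hot features for the $k^2$ active context–action pairs, with $\Theta=\mathcal B$. Take $k=\min\{K,\lfloor\sqrt d\rfloor,\lfloor n/(2C_1)\rfloor\}$, and pad the features with zeros to dimension $d$. The claim follows from (4).

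For (b), choose unit vectors $v_1,\dots,v_k\in\mathbb R^m$ with $|v_a^\top v_{a'}|\le\gamma/4$ for $a\ne a'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability when $m=\lceil65\gamma^{-2}\log k\rceil$. On active contexts, set

$$\phi(s,a)=e_s\otimes v_a,\qquad\zeta(s)=\gamma/8,$$

and set $\zeta=0$ on the idle context. For $g\in\mathcal B$, let $\theta(g)=\sum_{s,a}g(s,a)\,e_s\otimes v_a$, and take $\Theta=\{\theta(g):g\in\mathcal B\}$. Then

$$|\phi(s,a)^\top\theta(g)-g(s,a)|\le\tfrac\gamma4\sum_{a'}|g(s,a')|\le\gamma/8.$$

So $\mathcal F_\zeta$ contains $\mathcal B$ and lies within $\gamma/4$ of it, and (4) applies. Since $\bar\zeta=p\gamma/8$, we get $R_{\rm ad}(0,n)+\bar\zeta\le6p\sqrt\gamma$. The dimension is $km=O(k\log k)$, so $k$ can be taken of order $\min\{K,d/\log d,n\}$. ∎

**Proof of Theorem 4(c).** Take $p=1$, $h=\lceil Q\log k\rceil$, $M=4h$ and $n_0=2kh$. Use one-hot features with $\Theta=\mathcal B$. The dimension is $kM=O(k\log k)$, so $k$ can be taken of order $\min\{K,d/\log d\}$.

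The variables $r^2-1$ are uniformly sub-exponential. For large $Q$, the Chernoff and Bernstein inequalities therefore show that the following holds with probability at least $1-\gamma$. Every action $a$ occurs at least $h$ times in the pilot, and the average of $r^2-1$ over its first $h$ occurrences differs from $q_a$ by less than $\gamma^2/4$.

On this event, the set of actions whose average is at least $\gamma^2/2$ contains every heavy action and no light one. Apply Lemma 5 to this set, with $n=n_1=O(M)$. This gives $R_{\rm ad}(n_0,n)\le4\sqrt\gamma+2\gamma<1/(8L)$.

Since $n_0=kM/2$, Lemma 4 gives $R_{\rm rf}(n_0,N)\ge1/8$ for all $N\le kM/2$. This threshold is of order $kn$. ∎

## 7 Conclusion

For bounded, symmetric convex reward classes with Gaussian noise and a known context distribution, we have determined how many reward-free samples an adaptive experiment can be worth, allowing a constant factor in suboptimality. The largest ratio is of order $\min\{K,\sqrt d,n\}$ for linear rewards and $\min\{K,n\}$ in general. Misspecification raises the dimension factor from $\sqrt d$ to between $d/\log d$ and $d$, when an additive error $O(\bar\zeta)$ is allowed.

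The final decision rule comes from a minimax argument, and we do not know how to compute it efficiently. It also remains open to close the logarithmic gap under misspecification, and to find the smallest constant that can replace 40.
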